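# Training Speculative Draft Models to Within a Factor of Three of the Optimal Decoding Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel and semi-autoregressive (semi-AR) drafters speed up language model inference by reducing the number of speculative decoding rounds. Zhao and Cai recently expressed this number as a differentiable objective, Expected Decoding Rounds (EDR), but it is not known whether any training method comes close to its minimum. We prove that a simple one does. Cross-entropy, weighted by the detached probability that the round reaches each position, has a unique fixed point. That drafter uses at most three times the optimal expected number of rounds, for every target, block size, and choice of within-block context. More generally, the round count of any drafter equals, up to universal constants, the optimum plus a calibration error. For semi-AR drafters, the factor three is optimal among all training rules with bounded lookahead. In contrast, EDR has local minima that are suboptimal by a factor linear in the block size, and its minimum is NP-hard to approximate within some constant. A modified weighting is within a universal constant of the best combination of drafter and lossless verifier.

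## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) generates text in rounds. In each round a cheap drafter proposes $B$ tokens, and the target model checks them in one pass. Recent drafters produce the block in parallel (J. Chen et al., 2026), or let each position see only its predecessor (Cheng et al., 2026). Such drafters cannot reproduce a general target, however large their networks are, so training must decide which continuations to give up.

**Challenges in drafter training: global optimality.** These decisions interact, because a rejection determines what the next round knows. Zhao and Cai (2026) captured the interaction exactly with the EDR objective, whose gradient involves occupancies and value functions over the whole sequence. They asked whether these computations can be made cheaper, and which properties of the target determine the best achievable efficiency.

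An exact objective, however, need not be one that training can minimize. EDR is nonconvex, and to our knowledge no objective for semi-AR drafters comes with a procedure that provably approaches the optimal round count. We therefore ask:

> *Can a drafter be trained, by a tractable method, to use nearly as few rounds as the best drafter with the same information?*

**Our contributions.** We show that it can, without occupancies or value functions. It suffices that the drafter be *calibrated on its survivors*. That is, each draft distribution should equal the average target distribution over those continuations that it cannot tell apart and that have not yet been rejected. The results are as follows.

- **A calibration theorem.** Every drafter $q$ satisfies
$$\max\{\mathsf{OPT},\mathsf{Cal}(q)\}\le \mathbb E[\mathcal T^q]\le 3\,\mathsf{OPT}+\mathsf{Cal}(q),$$
where $\mathcal T^q$ is its round count and $\mathsf{Cal}(q)$ is its calibration error (Theorem 1).
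- **An objective with a global guarantee.** Survival-weighted cross-entropy has a unique fixed point, which is calibrated and can be learned from rollouts. Its round count is an explicit functional of the target that determines $\mathsf{OPT}$ within a factor of three (Theorem 2).
- **Optimality of the constant.** No training rule that looks $o(B)$ positions ahead has a better worst-case factor (Theorem 3).
- **Limits of direct minimization.** EDR has local minima that are $\Omega(B)$ times worse than optimal, and its minimum is hard to approximate (Theorem 4).
- **All lossless verifiers.** A constant-factor guarantee persists when the verification rule is optimized too (Theorem 5).

## 2 Preliminaries

We use the model of Zhao and Cai (2026). Let $\overline{\mathcal V}$ be a finite vocabulary that includes the token EOS. Write $\mathsf{TV}(p,q)=\sum_v[p(v)-q(v)]_+$ and $\mathsf H^2(p,q)=1-\sum_v\sqrt{p(v)q(v)}$.

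**Target distribution.** The target $p$ generates $X=(X_{1:L},\mathrm{EOS})$, with $L$ bounded. We abbreviate its next-token distribution $p_t(\cdot\mid X_{<t})$ to $p_t$.

**Draft distribution.** In a round that starts from the committed prefix $x_{\le n}$, position $t\in\{n+1,\dots,n+B\}$ is drafted from a distribution $q_{n,t}$. Fix an arbitrary *context map* $\psi$ on prefixes. The class $\mathcal Q_\psi$ contains all drafters for which $q_{n,t}$ depends on $x_{<t}$ only through $x_{\le n}$ and $\psi(x_{<t})$.

When $\psi$ returns the last $k$ tokens we write $\mathcal Q_k$. Thus $\mathcal Q_0$ is the class of parallel drafters, and $\mathcal Q_1$ is the class of first-order drafters studied by Zhao and Cai.

**Speculative decoding.** Except in Section 3.5, drafts are verified token by token by rejection sampling. A round ends at the first rejection, at the bonus position $n+B+1$, or at EOS. The run *visits state* $(n,t)$ if position $t$ is produced by a round that started at $n$.

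At a visited state with $t\le n+B$, the output token has law $p_t$. The probability that it equals $v$ and is an accepted draft is $\min\{p_t(v),q_{n,t}(v)\}$ (Zhao and Cai, 2026, Appendix B.1). A run can therefore be generated from $X\sim p$ and independent uniform variables $U_t\in[0,1]$ by the rule

$$\text{the draft at }(n,t)\text{ is accepted}\iff U_t\,p_t(X_t)\le q_{n,t}(X_t).\tag{1}$$

Given $X$, a round started at $n$ reaches position $t$ with the *survival probability*

$$S^q_{n,t}:=\prod_{s=n+1}^{t-1}\min\Big\{1,\frac{q_{n,s}(X_s)}{p_s(X_s)}\Big\}.$$

The *occupancy* $\omega^q_{n,t}$ is the probability, given $X$, of visiting $(n,t)$. It equals $\omega^q_{n,n+1}S^q_{n,t}$, where the first factor depends only on $X_{\le n}$. The sum $\sum_{n,t}$ always ranges over $0\le n<t\le\min\{n+B,L+1\}$.

**Decoding rounds and mean accepted length.** Let $\mathcal T^q$ be the number of rounds, and let $\mathcal R^q\le\mathcal T^q$ be the number that end in a rejection. The EDR objective equals $\mathbb E[\mathcal T^q]$. Define

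$$\mathsf{OPT}_\psi:=\min_{q\in\mathcal Q_\psi}\mathbb E[\mathcal T^q],\qquad \mathsf{MAL}(q):=\frac{\mathbb E[L+1]}{\mathbb E[\mathcal T^q]},\qquad \mathsf{MAL}^*_\psi:=\frac{\mathbb E[L+1]}{\mathsf{OPT}_\psi}.$$

We write $\mathsf{OPT}_k$ for the optimum over $\mathcal Q_k$.

## 3 Main Results

Section 3.1 relates round counts to calibration, and Section 3.2 turns this into a training method. Section 3.3 shows that its guarantee is sharp. Section 3.4 examines direct minimization of EDR, and Section 3.5 treats general verifiers. All proofs are in Appendix A.

### 3.1 Calibration Controls the Number of Rounds

**Definition 1.** The *survivor law* of $q\in\mathcal Q_\psi$ at state $(n,t)$ is

$$\bar p^{\,q}_{n,t}:=\frac{\mathbb E\big[S^q_{n,t}\,p_t\mid X_{\le n},\ \psi(X_{<t}),\ t\le L+1\big]}{\mathbb E\big[S^q_{n,t}\mid X_{\le n},\ \psi(X_{<t}),\ t\le L+1\big]},\tag{2}$$

with $\bar p^{\,q}_{n,t}:=q_{n,t}$ if the denominator vanishes. The *calibration error* of $q$ is

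$$\mathsf{Cal}(q):=\mathbb E\sum_{n,t}\omega^q_{n,t}\,\mathsf{TV}(\bar p^{\,q}_{n,t},q_{n,t}).$$

The survivor law is the distribution of the next output token, given what the drafter sees and given that its round is still running.

**Theorem 1.** *For every target, block size, and context map, and all $q,r\in\mathcal Q_\psi$,*

$$\mathsf{Cal}(q)\ \le\ \mathbb E[\mathcal T^q]\ \le\ \mathbb E[\mathcal T^r]+2\,\mathbb E[\mathcal R^r]+\mathsf{Cal}(q).\tag{3}$$

*In particular, $\max\{\mathsf{OPT}_\psi,\mathsf{Cal}(q)\}\le\mathbb E[\mathcal T^q]\le3\,\mathsf{OPT}_\psi+\mathsf{Cal}(q)$.*

Two remarks help to interpret this bound.

- *Why a local condition suffices.* Run $q$ and $r$ on the same output. A round of $q$ can fall behind $r$ by spending draft mass on continuations that $r$ has already abandoned. Calibration balances each such loss against a rejection of $q$ on an abandoned continuation. That rejection can be charged to the earlier rejection of $r$. The rejected continuation then leaves the average (2), so it is never charged again.
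- *Only rejections are multiplied.* If an optimal drafter $r$ has $\mathbb E[\mathcal R^r]=\alpha\,\mathbb E[\mathcal T^r]$, then a calibrated drafter is within a factor $1+2\alpha$. This is the informative form for short blocks, where many rounds end at the bonus position.

### 3.2 The Survival-Weighted Cross-Entropy Objective

Define

$$\mathcal L(q';q):=\mathbb E\sum_{n,t}S^q_{n,t}\,\mathsf{KL}(p_t\,\|\,q'_{n,t}).$$

The *survival-weighted cross-entropy* (SCE) objective is $\mathcal L(q;\operatorname{sg}(q))$, where $\operatorname{sg}$ stops gradients. Its excess loss is

$$\Delta(q):=\mathcal L(q;q)-\min_{q'\in\mathcal Q_\psi}\mathcal L(q';q).$$

The weight at position $t$ involves only earlier positions, so SCE can also be fitted from left to right.

> **Algorithm 1: Fitting one block from rollouts**
>
> **Input:** a committed prefix $x_{\le n}$ and a sample size $N$.
>
> For $t=n+1,\dots,n+B$:
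> 1. Draw $N$ fresh target continuations of $x_{\le n}$ up to position $t$.
> 2. Weight each by $S^{\hat q}_{n,t}$, computed from the positions already fitted. Use weight zero if it ended before $t$.
> 3. For each context $c$, let $\hat q_{n,t}(\cdot\mid c)$ be the weighted empirical law of $X_t$ among continuations with $\psi(X_{<t})=c$. Use the uniform law if their total weight is zero.

**Theorem 2.** *The following hold for every target, block size, and context map.*

*(a) The equation $q=\bar p^{\,q}$ has a solution $q^\circ\in\mathcal Q_\psi$, unique on target-supported prefixes. From any initialization, the iteration $q\leftarrow\arg\min_{q'\in\mathcal Q_\psi}\mathcal L(q';q)$ reaches it in $B$ steps. It satisfies*
$$\mathsf{OPT}_\psi\le\mathbb E[\mathcal T^{q^\circ}]\le3\,\mathsf{OPT}_\psi.$$

*(b) Every $q\in\mathcal Q_\psi$ satisfies*
$$\frac1{\mathsf{MAL}(q)}\le\frac3{\mathsf{MAL}^*_\psi}+\sqrt{\frac{\Delta(q)}{2\,\mathbb E[L+1]}}.$$

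*(c) Suppose $\psi$ takes at most $C$ values and $\eta:=B\sqrt{C|\overline{\mathcal V}|/N}<1$. Apply Algorithm 1 independently at each prefix. Then $\mathbb E[\mathcal T^{\hat q}]\le3\,\mathsf{OPT}_\psi/(1-\eta)$, where the expectation includes the samples.*

Part (a) answers, up to a factor of three, the question of what determines the best achievable efficiency. The drafter $q^\circ$ is obtained from $p$ by the forward recursion (2), with no optimization.

Part (b) applies to any trained network. Limited capacity and imperfect optimization enter only through the excess loss per token.

In part (c), blocks need to be fitted only at prefixes where a round actually starts. For fixed $k$, simulating such runs estimates $\mathsf{OPT}_k$ within a factor $3+\delta$. The number of target queries is polynomial in $B$, $|\overline{\mathcal V}|$, $1/\delta$, and the length bound.

Neither ingredient of SCE can simply be removed.

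**Proposition 1.** *Each of the following drafters in $\mathcal Q_1$ uses $\Omega(\sqrt B)\cdot\mathsf{OPT}_1$ expected rounds on some target:*

*(a) the minimizer of cross-entropy with any positive weights that depend only on $(n,t)$;*

*(b) any fixed point of the survival-weighted objective with $\mathsf{KL}$ replaced by $\mathsf{TV}$.*

### 3.3 Optimality of the Factor Three

A *training rule* maps a target and a random seed to a drafter. It has *lookahead* $h$ if, for each seed, $q_{n,t}$ depends on the target only through the law of $X_{\le t+h}$. Its computation is unrestricted.

The rule $p\mapsto q^\circ$ has lookahead zero. So does left-to-right fitting of any per-position loss whose detached weights depend on earlier positions, including the exact occupancies. Value functions are one way of supplying lookahead.

**Theorem 3.** *For every $\delta>0$ there is a constant $B_0$ with the following property. Let $k\ge1$, $h\ge0$, and $B\ge B_0(k+h+1)$. For every training rule for $\mathcal Q_k$ with lookahead $h$, there is a target on which its output $q$ satisfies*
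$$\mathbb E[\mathcal T^q]\ge(3-\delta)\,\mathsf{OPT}_k.$$

Together, Theorems 2 and 3 show that the worst-case price of training a semi-AR drafter without lookahead is exactly three. For fixed $k$, lookahead $o(B)$ does not lower it.

### 3.4 Limits of Direct EDR Minimization

**Theorem 4.**

*(a) Let $k\ge0$ and $\ell\ge2$, and suppose $M:=\lfloor B/(\ell(k+1))\rfloor\ge2$. There are a target with $\mathsf{OPT}_k\le2$ and a drafter $\tilde q\in\mathcal Q_k$ with $\mathbb E[\mathcal T^{\tilde q}]=M$ such that $\tilde q$ minimizes EDR among all drafters in $\mathcal Q_k$ whose conditionals are each within TV distance $M^{-1/(\ell-1)}$ of those of $\tilde q$.*

*(b) Given a graph $G$ on $\nu$ vertices, one can construct in polynomial time a finite-state target and a block size with $\mathsf{OPT}_1=1+\nu\cdot\mathrm{vc}(G)$, where $\mathrm{vc}(G)$ is the minimum size of a vertex cover.*

For fixed $k$, taking $\ell=2$ gives a local minimum, not necessarily strict, with ratio $\Omega(B)$. Taking $\ell=\lceil\log_2B\rceil+1$ gives ratio $\Omega(B/\log B)$ for a drafter that is optimal within radius $1/2$. On the same targets, the iteration of Theorem 2(a) started at $\tilde q$ ends at a drafter with at most six expected rounds.

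Vertex cover is NP-hard to approximate within any constant below $\sqrt2$ (Khot et al., 2023). Under the Unique Games Conjecture this extends to any constant below $2$ (Khot and Regev, 2008), and a recent preprint claims the same bound unconditionally (OpenAI, 2026). By part (b), each of these bounds transfers to $\mathsf{OPT}_1$.

### 3.5 Arbitrary Lossless Verifiers

A general verifier commits a prefix of the draft block and one further token, stopping at EOS. It is *lossless* if, from every prefix, the committed tokens followed by a target continuation have the target law. Block verification (Sun et al., 2025) is the main example.

Put

$$\Lambda_{n,t}:=\prod_{s=n+1}^{t}\frac{q_{n,s}(X_s)}{p_s(X_s)},\qquad G_{n,t}:=\min_{n\le s<t}\Lambda_{n,s},$$

with $\Lambda_{n,n}=1$. Under block verification, $G_{n,t}$ takes the place of $S^q_{n,t}$. We damp it on continuations that disagree with others in the same context.

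Recursively in $t$, define

$$w_{n,t}:=G_{n,t}\prod_{s=n+1}^{t-1}(1-D_{n,s}),\qquad q_{n,t}:=\mathbb E'[p'_t],\qquad D_{n,t}:=\mathbb E'[\mathsf H^2(p_t,p'_t)].\tag{4}$$

Here $p'_t=p_t(\cdot\mid X'_{<t})$. The expectation $\mathbb E'$ is over a second continuation $X'$ of $X_{\le n}$. It is drawn from the target law reweighted by $w_{n,t}$, conditioned on reaching position $t$ with $\psi(X'_{<t})=\psi(X_{<t})$. Thus $q\in\mathcal Q_\psi$ is again the fixed point of a weighted cross-entropy with lookahead zero.

**Theorem 5.** *Let $q$ be defined by (4) and run with block verification. For every $r\in\mathcal Q_\psi$ run with any lossless verifier,*
$$\mathbb E[\mathcal T^q]\le96\,\mathbb E[\mathcal T^r].$$

We have not optimized this constant.

## 4 Related Work

### 4.1 Literature Review

**Training objectives for speculative drafters.** The closest work is Zhao and Cai (2026), whose Markov formulation and survival probabilities we use. They also show that maximizing accepted length in each round can lose a factor $1+1/(3B+9)$.

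Concentrating the loss on surviving prefixes is an established heuristic. GRIFFIN (Hu et al., 2025), SpecBlock (Shi et al., 2026), and Spec-AUF (Yang and Li, 2026) mask the loss after a prediction error. D-PACE (Wu et al., 2026) uses soft detached weights, and Xia et al. (2026) use detached round-start weights. SCE is the version of this idea that matches rejection sampling exactly. Our contribution is its guarantee against the global optimum.

**Limits of drafting.** Qiang et al. (2026) split the rejection probability at one position into an information floor and a model gap. Their floor averages over unconditioned rollouts, and they measure the effect of survival separately. Y. Chen et al. (2026) quantify the approximation error of first-order drafters by conditional mutual information. Theorem 1 instead decomposes the round count, with the optimum taken jointly over all positions and rounds. Pan (2026) studies a different limit, the growth of accepted length with the budget of a draft tree.

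**Proof techniques.** The test set in the proof of Theorem 1 is the Scheffé set of minimum-distance estimation, where a factor three also arises (Yatracos, 1985; Devroye and Lugosi, 2001). Our charging arguments resemble those for randomized vertex cover (Pitt, 1985) and pivot clustering (Ailon et al., 2008). Fitting one position at a time follows the forward training of Ross and Bagnell (2010).

### 4.2 Comparison of Training Objectives

The table summarizes our results for $\mathcal Q_1$. Its second row is the temporal-difference form of EDR with the value term deleted. On the target used in Proposition 1(b), the local cost of EDR equals the TV distance.

| Objective | Position weight | Lookahead | Worst-case ratio to $\mathsf{OPT}_1$ |
|---|---|---|---|
| Cross-entropy, with or without decay | fixed | $0$ | $\Omega(\sqrt B)$ |
| Survival-weighted TV | $\operatorname{sg}(S^q_{n,t})$ | $0$ | $\Omega(\sqrt B)$ |
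| EDR | $S^q_{n,t}$ | unbounded | $1$ at a global minimum; $\Omega(B)$ at local minima |
| **SCE** | $\operatorname{sg}(S^q_{n,t})$ | $0$ | at most $3$; tends to $3$ as $B\to\infty$ |

## 5 Conclusion

A drafter that is calibrated on its own survivors uses at most three times the optimal number of rounds. Weighted cross-entropy finds such a drafter, and for semi-AR drafters no rule with bounded lookahead has a better guarantee.

Three questions remain. First, with unbounded lookahead, the best polynomial-time ratio for $\mathsf{OPT}_1$ lies between two and three, assuming the hardness of vertex cover below two. We have not determined it. Second, Theorem 3 needs $k\ge1$, so a smaller constant may hold for fully parallel drafters. Third, our results are worst-case and we have run no experiments. They suggest training with SCE and then finetuning with EDR, since any decrease of EDR preserves the guarantee.

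## Appendix A: Proofs

### A.1 Proof of Theorem 1

The occupancy factors as $\omega^q_{n,n+1}S^q_{n,t}$, and the first factor depends only on $X_{\le n}$. Convexity of TV and (2) therefore give

$$\mathsf{Cal}(q)\le\mathbb E\sum_{n,t}\omega^q_{n,t}\mathsf{TV}(p_t,q_{n,t})=\mathbb E[\mathcal R^q]\le\mathbb E[\mathcal T^q].$$

For the upper bound, generate both runs by (1) from the same $X$ and the same $(U_t)$. Let $\mathcal F_t=\sigma(X_{\le t},U_{\le t})$.

**Winning and losing rounds.** Consider a round of $q$ that starts at $n$ and whose last position is $e$. Its *rival* is the round of $r$ that produces position $n+1$. Let $m_n\le n$ be the start of the rival, which is $\mathcal F_n$-measurable, and let $e'$ be its last position. The round *wins* if $e\ge e'$ and *loses* otherwise.

A winning round has $e'\in(n,e]$. These intervals are disjoint, so distinct winning rounds have distinct rivals. Hence

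$$\#\{\text{winning rounds}\}\le\mathcal T^r,\qquad \#\{\text{winning rounds whose rival ends in a rejection}\}\le\mathcal R^r.\tag{5}$$

A losing round has $e<e'\le\min\{m_n+B+1,L+1\}$. So $e\le m_n+B\le n+B$ and $e\le L$. At position $e$, the draft of $q$ is therefore rejected and that of the rival is accepted.

**One position.** Define the $\mathcal F_{t-1}$-measurable indicators

$$I_{n,t}=\mathbf 1\{q\text{ visits }(n,t),\ t\le m_n+B\},\qquad J_{n,t}=\mathbf 1\{r\text{ visits }(m_n,t)\}.$$

When $t\le m_n+B$, put

$$F_{n,t}=\{v:r_{m_n,t}(v)>q_{n,t}(v)\},\qquad g_{n,t}=p_t(F_{n,t})-q_{n,t}(F_{n,t}).$$

Suppose $I_{n,t}=J_{n,t}=1$. By (1), the conditional probability that $r$ is accepted and $q$ is rejected equals

$$\sum_v\big[\min\{p_t(v),r_{m_n,t}(v)\}-q_{n,t}(v)\big]_+\le r_{m_n,t}(F_{n,t})-q_{n,t}(F_{n,t})\le\mathsf{TV}(p_t,r_{m_n,t})+g_{n,t}.$$

If instead $I_{n,t}=1$ and $J_{n,t}=0$, the round cannot lose at $t$, and $0\le\mathsf{TV}(p_t,q_{n,t})+g_{n,t}$. Adding the two cases shows that the expected number of losing rounds is at most

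$$\mathbb E\sum_{n,t}I_{n,t}J_{n,t}\mathsf{TV}(p_t,r_{m_n,t})+\mathbb E\sum_{n,t}I_{n,t}(1-J_{n,t})\mathsf{TV}(p_t,q_{n,t})+\mathbb E\sum_{n,t}I_{n,t}g_{n,t}.\tag{6}$$

**The three terms.** The first term is the expected number of rounds of $q$ whose rival is rejected at a position that the round reaches. These rounds win, so the term is at most $\mathbb E[\mathcal R^r]$ by (5).

The second term is the expected number of rounds of $q$ that are rejected at a position $t$ with $e'<t\le m_n+B$. These rounds also win. Their rivals ended before the bonus position and before EOS, hence in a rejection. So this term is also at most $\mathbb E[\mathcal R^r]$.

For the third term, fix $(n,t)$ and condition on $\mathcal F_n$. This determines $m_n$ and whether $q$ starts a round at $n$. The continuation has law $p(\cdot\mid X_{\le n})$, and given the continuation, the round reaches $t$ with probability $S^q_{n,t}$.

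Since $m_n\le n$ and $q,r\in\mathcal Q_\psi$, both $F_{n,t}$ and $q_{n,t}$ depend on the continuation only through $\psi(X_{<t})$. By (2), we may replace $p_t$ by $\bar p^{\,q}_{n,t}$ in $g_{n,t}$ without changing the expectation. The resulting quantity is at most $\mathsf{TV}(\bar p^{\,q}_{n,t},q_{n,t})$, so the third term is at most $\mathsf{Cal}(q)$.

Adding the winning rounds from (5) proves (3). ∎

### A.2 Proof of Theorem 2

By (2), every $q'\in\mathcal Q_\psi$ satisfies

$$\mathcal L(q';q)=\mathcal L(\bar p^{\,q};q)+\mathbb E\sum_{n,t}S^q_{n,t}\,\mathsf{KL}(\bar p^{\,q}_{n,t}\|q'_{n,t}).\tag{7}$$

**Part (a).** The law $\bar p^{\,q}_{n,t}$ is determined by the $q_{n,s}$ with $s<t$ wherever the denominator in (2) is positive. Along a target-supported sequence, $S^q_{n,t}>0$ implies $\bar p^{\,q}_{n,t}(x_t)>0$. Setting $q_{n,t}=\bar p^{\,q}_{n,t}$ then gives $S^q_{n,t+1}>0$. Induction from $S^q_{n,n+1}=1$ proves existence and uniqueness.

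By (7) and the same induction, $j$ iterations make the first $j$ positions of every block agree with $q^\circ$. Finally $\mathsf{Cal}(q^\circ)=0$, so Theorem 1 applies.

**Part (b).** We have $\omega^q_{n,t}\le S^q_{n,t}$ and $\sum_{n,t}\omega^q_{n,t}\le L+1$. Cauchy–Schwarz, Pinsker's inequality, and (7) give $\mathsf{Cal}(q)^2\le\mathbb E[L+1]\,\Delta(q)/2$. Substitute this into Theorem 1 and divide by $\mathbb E[L+1]$.

**Part (c).** Fix $x_{\le n}$ and $t$, and condition on the positions already fitted. Let

$$\mu(c,v)=\mathbb E\big[S^{\hat q}_{n,t}\mathbf 1\{t\le L+1,\ \psi(X_{<t})=c,\ X_t=v\}\mid x_{\le n}\big].$$

Let $\hat\mu$ be its empirical version, and write $\mu(c)=\sum_v\mu(c,v)$, and likewise $\hat\mu(c)$. Since $\hat\mu(c,v)=\hat\mu(c)\hat q_{n,t}(v\mid c)$, the triangle inequality gives, in context $c$,

$$2\mu(c)\,\mathsf{TV}(\bar p^{\,\hat q}_{n,t},\hat q_{n,t})\le\sum_v|\mu(c,v)-\hat\mu(c,v)|+|\hat\mu(c)-\mu(c)|\le2\sum_v|\mu(c,v)-\hat\mu(c,v)|.$$

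Each $\hat\mu(c,v)$ is unbiased with variance at most $\mu(c,v)/N$, and $\mu$ has total mass at most one. Hence $\mathbb E\|\mu-\hat\mu\|_1\le\sqrt{C|\overline{\mathcal V}|/N}$.

The occupancy $\omega^{\hat q}_{n,n+1}$ uses only blocks fitted at shorter prefixes, so it is independent of the samples drawn at $x_{\le n}$. Summing over $t$ and over prefixes gives

$$\mathbb E[\mathsf{Cal}(\hat q)]\le\eta\,\mathbb E\sum_{n=0}^{L}\omega^{\hat q}_{n,n+1}=\eta\,\mathbb E[\mathcal T^{\hat q}].$$

Apply Theorem 1 and rearrange. ∎

### A.3 Proof of Theorem 3

In this and the next two subsections, the targets have a fixed length $L\le B$. A *restart* is a rejection at a position $t\le L$, so $\mathcal T^q$ is one plus the number of restarts.

The idea is to force a drafter to give up some tokens before it can know which of them will cause conflicts later.

**The target.** Fix integers $K\ge2$ and $d,M\ge1$, and put $\varepsilon=1/(2K)$. Take a complete binary tree of depth $d$. For a leaf $i$, let $u_0=i,u_1,\dots,u_d$ be its ancestors, indexed by height. Let $W=[K]\times\{\text{leaves}\}$, and fix a partition of $W$ into sets $W_1,\dots,W_{2K}$ of size $2^{d-1}$.

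The target concatenates $M$ independently generated cells and then emits EOS. Each cell has its own parameters: an index $\kappa\in[K]$ and a sign $\xi_u\in\{\pm1\}$ for each non-root node $u$. Put $\sigma_j(i)=\prod_{l<j}\xi_{u_l}$. A cell is generated as follows.

1. Emit a uniform token $a\in[2K]$, followed by $k$ copies of a filler token $\#$.
2. Draw $v$ uniformly from $W\setminus W_a$ and emit it $h+1$ times. Marginally, $v$ is uniform on $W$.
3. If $v=(\kappa,i)$ for some leaf $i$, then for $j=1,\dots,d$ emit $k$ copies of the token $u_j$ followed by $h+1$ copies of the token $(u_j,\sigma_j(i))$. Otherwise emit the same total number of fillers.

Then $L\le M(d+2)(k+h+1)$, so we take $B_0=M(d+2)$.

**A drafter that knows the parameters.** Let $\sigma^*$ be a majority value of $\sigma_d$ over the leaves. Choose $W_0\subset W$ of size $2^{d-1}$ that contains every $(\kappa,i)$ with $\sigma_d(i)\ne\sigma^*$.

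Draft $a$ uniformly, and draft the first copy of $v$ uniformly on $W\setminus W_0$. The latter draft is rejected exactly when $v\in W_0$, which has probability $\varepsilon$. After such a restart, the committed prefix determines the rest of the cell, which can then be drafted exactly.

If $v\notin W_0$, each later token of the cell is a function of its position and its predecessor. This is clear except for the signs. For these, $\sigma_j(i)=\sigma^*\prod_{l=j}^{d-1}\xi_{u_l}$ depends only on $u_j$. Hence for all parameter values,

$$\mathsf{OPT}_k\le1+M\varepsilon.\tag{8}$$

**A rule with lookahead $h$.** Draw all parameters independently and uniformly. Fix a cell that begins after position $s$. Condition on the seed, the parameters of earlier cells, $X_{\le s}$, and $U_{\le s}$.

The law of steps 1 and 2 involves no parameters. Therefore the drafts at all positions up to the first copy of $v$ do not depend on the parameters of this cell or of later ones. In particular, the start $n\le s$ of the round that enters the cell is now fixed, while $\kappa$ and $\xi$ remain uniform. We bound the probability that this round crosses the cell without a restart.

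Its draft distribution $\pi$ for the first copy of $v$ sees only fillers as context, so it does not depend on $a$. Its acceptance probability is at most $\sum_{z\in W}\pi(z)\Pr(z\notin W_a)\le1-\varepsilon$. Since $\kappa$ is independent of $v$ and of this acceptance,

$$\Pr\big(\text{no restart},\ v\notin\{\kappa\}\times\{\text{leaves}\}\big)\le(1-\varepsilon)(1-2\varepsilon).\tag{9}$$

For an internal node $u$, let $\theta_u(\sigma)$ be the draft probability of the first copy of $(u,\sigma)$, in the context of $k$ copies of $u$. Then

$$\Pr\big(\text{no restart},\ v\in\{\kappa\}\times\{\text{leaves}\}\big)\le2\varepsilon\,\mathbb E\Big[2^{-d}\sum_i\prod_{j=1}^d\theta_{u_j}(\sigma_j(i))\Big].\tag{10}$$

By the lookahead condition, $\theta_u$ depends only on $\kappa$ and on the signs at heights below that of $u$.

**Few leaves survive.** Using independent auxiliary randomness, set $\gamma_u=+1$ with probability $\theta_u(+1)$, and $\gamma_u=-1$ otherwise. Set $\gamma_i=+1$ at the leaves. Say that leaf $i$ *passes* if $\gamma_{u_j}=\sigma_j(i)$ for all $j$. The expectation in (10) is at most the expected fraction of leaves that pass.

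Put $\chi_u=\gamma_u\xi_u$. A leaf passes exactly when $\gamma_{u_{j+1}}=\chi_{u_j}$ for all $j<d$. The signs $\xi$ at a given height are independent of the variables $\gamma$ at that height and the variables $\chi$ below it, taken jointly. So the $\chi_u$ are independent uniform signs.

If two siblings have different values of $\chi$, at most one of their subtrees contains passing leaves. The number of passing leaves is therefore at most $Y_{\rm root}$, defined as follows. A leaf has $Y=1$. A node whose children have values $Y'$ and $Y''$ has value $Y'+Y''$ if their signs $\chi$ agree, and $\max\{Y',Y''\}$ otherwise. Here $Y'$, $Y''$, and the event of agreement are independent.

Let $f_j=2^{-j}\mathbb E[Y]$ at height $j$. The variables $y'=2^{-j}Y'$ and $y''=2^{-j}Y''$ lie in $[0,1]$, so $\min\{y',y''\}\ge y'y''$ and

$$f_{j+1}=f_j-\tfrac14\mathbb E\min\{y',y''\}\le f_j-\tfrac14f_j^2.$$

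Thus $1/f_{j+1}\ge1/f_j+1/4$, which gives $f_d\le4/(d+4)$.

By (9) and (10), each cell contains a restart with probability at least $\varepsilon(3-2\varepsilon-2f_d)$. Averaging over the parameters and using (8), some fixed target satisfies

$$\frac{\mathbb E[\mathcal T^q]}{\mathsf{OPT}_k}\ge\frac{1+M\varepsilon\big(3-2\varepsilon-8/(d+4)\big)}{1+M\varepsilon}.$$

Choose $K$ and $d$ large, and then $M$ large, all depending only on $\delta$. ∎

### A.4 Proof of Theorem 4

**Part (a).** The target has $M$ independent cells. Each draws a bit $b$ with $\Pr(b=1)=1/M$ and emits the string $\#^k b$ a total of $\ell$ times.

Let $\tilde q$ draft the fillers correctly. At bit positions, it drafts $b$ if that cell's bit occurs in the committed prefix, and $1$ otherwise. It restarts once in each cell with $b=0$ and nowhere else, so $\mathbb E[\mathcal T^{\tilde q}]=M$. Changing the default from $1$ to $0$ gives two expected rounds.

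Now let $q$ be within distance $\rho=M^{-1/(\ell-1)}$ of $\tilde q$. Condition on the history before a cell. Let $z_j\le\rho$ be the mass that the entering round puts on $0$ at the $j$th bit position. The context there consists of fillers, so $z_j$ does not depend on $b$. Then

$$\Pr(\text{no restart},\,b=0)\le z_1\cdots z_\ell\le\frac{z_2}{M},\qquad\Pr(\text{no restart},\,b=1)\le\frac{1-z_2}{M}.$$

Each cell thus contains a restart with probability at least $1-1/M$, and $\mathbb E[\mathcal T^q]\ge M$.

**Part (b).** The tokens are the vertices and edges of $G$. A cell first emits a uniform vertex $u$. Then, for each edge $e$ in a fixed order, it emits the two tokens $e,u$ if $u\in e$, and $u,u$ otherwise. The target has $\nu^2$ independent cells, and $B=L$. Its state consists of the position and the current vertex.

Condition on the history before a cell. Let $\theta_e$ be the draft distribution of the entering round after the token $e$. The probability of no restart is at most $\nu^{-1}\sum_u\prod_{e\ni u}\theta_e(u)$.

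Draw $y_e\sim\theta_e$ independently. The vertices $u$ with $y_e=u$ for all $e\ni u$ form an independent set, and the sum above is its expected size. So the sum is at most $\nu-\mathrm{vc}(G)$, which gives $\mathsf{OPT}_1\ge1+\nu\cdot\mathrm{vc}(G)$.

Conversely, fix a minimum vertex cover and draft the first token of each cell uniformly. Within a cell, a token that follows a vertex token is determined by that vertex and the position. After an edge token, draft the endpoint outside the cover, if there is one. Only cover vertices cause a restart, and after one restart the rest of the cell is known. This attains the bound. ∎

### A.5 Proof of Proposition 1

**Part (a).** Let $M=\lfloor B/2\rfloor$. The target emits $\#b_1\#b_2\cdots\#b_M$, where $b_i=\mathbf 1\{i\ge i^*\}$ and $i^*$ is uniform on $[M]$. Drafting zeros until a one is committed, and ones afterwards, gives $\mathsf{OPT}_1\le2$.

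Suppose a round starts with $i_0$ bits committed, all zero. At bit $i>i_0$, the cross-entropy minimizer puts mass $(M-i)/(M-i_0)$ on $0$. After $i-1$ zeros, the target puts mass $(M-i)/(M-i+1)$ on $0$. An output zero is therefore accepted with probability

$$\frac{M-i+1}{M-i_0}\le1-\frac{i-i_0-1}{M}.$$

Let $w=\lceil\sqrt{2M}\rceil+1$. Given $X$, a stretch of $w$ zero bits contains no restart with probability at most $e^{-w(w-1)/(2M)}\le1/e$. The expected number of rounds is at least $(1-1/e)\,\mathbb E\lfloor(i^*-1)/w\rfloor=\Omega(\sqrt B)$.

**Part (b).** Let $M$ be the largest integer with $M(2M+1)\le B$. Use $M$ cells of the construction in Theorem 4(b) for a star with $M$ leaves. Give the center probability $2/(M+2)$ and each leaf probability $1/(M+2)$. Always drafting the leaf after an edge token gives $\mathsf{OPT}_1\le3$.

Consider a fixed point and a round that enters a cell with positive probability. Survival up to the cell is independent of the cell's content. So the round drafts the vertex law exactly, and on surviving continuations it drafts every token of the cell that follows a vertex token exactly.

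By induction over the edges, the survivors at each edge token are the center and one leaf, with masses in the ratio $2:1$. The unique minimizer of their average TV distance is the point mass on the center. Hence the center survives and every leaf causes a restart. The expected number of rounds exceeds $M^2/(M+2)=\Omega(\sqrt B)$. ∎

### A.6 Proof of Theorem 5

**Rounds conditioned on the output.** Fix a lossless verifier and condition on $X=x$. By Bayes' rule, a round that starts at $n$ ends at $e$ with probability

$$\frac{\Pr(\text{the round commits }x_{n+1:e})}{p(x_{n+1:e}\mid x_{\le n})},$$

which depends only on $x_{\le e}$. So the probability of reaching position $t\le L+1$ depends only on $x_{<t}$. Reaching $t$ requires that $x_{n+1:t-1}$ was drafted. Hence this probability is at most $\min\{1,\Lambda_{n,t-1}\}$, with $\Lambda$ computed for the drafter in use.

Block verification is lossless. Given the first $i$ drafted tokens, it keeps all of them with probability $\beta_i$, where $\beta_0=1$ and

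$$\beta_i=\min\Big\{1,\ \beta_{i-1}\frac{p_{n+i}(x_{n+i})}{q_{n,n+i}(x_{n+i})}\Big\}$$

(Sun et al., 2025). By induction, $\beta_i\Lambda_{n,n+i}=G_{n,n+i+1}$; see also Kim et al. (2026, Eq. (8)). Given $X$, its round therefore reaches $t$ with probability exactly $G_{n,t}$.

We generate such a round from one uniform variable $U$. It is *rejected* at the first draft position with $\Lambda_{n,t}<U$, and otherwise ends at $\min\{n+B+1,L+1\}$.

**Alarms.** Run $q$ and $r$ independently given $X$. Define rivals and winning rounds as in Section A.1. Again there are at most $\mathcal T^r$ winning rounds.

In each round of $q$, mark each draft position $t$ with probability $D_{n,t}$, independently given $X$. A draft position is *active* if the round reaches it and no earlier position of the round is marked. Given $X$, this has probability $w_{n,t}$. These weights are positive on target-supported sequences, by induction, because $X'_{<t}=X_{<t}$ has positive probability in (4).

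An *alarm* is a marked active position. Each round has at most one. The expected number of alarms is

$$Z:=\mathbb E\sum_{\text{active }(n,t)}D_{n,t}\ \ge\ \mathbb E\sum_{\text{active }(n,t)}\mathsf H^2(p_t,q_{n,t}),\tag{11}$$

where the inequality follows from convexity of $\mathsf H^2$ and (4).

**Step 1: the Hellinger error of $r$.** For a round of $r$ that starts at $m$, with $\Lambda$ computed for $r$,

$$\mathbb E\big[\sqrt{\Lambda_{m,t}}\mid X_{<t}\big]=\sqrt{\Lambda_{m,t-1}}\,\big(1-\mathsf H^2(p_t,r_{m,t})\big).$$

The round reaches $t$ with probability at most $\sqrt{\Lambda_{m,t-1}}$. By telescoping, the expected sum of $\mathsf H^2(p_t,r_{m,t})$ over the draft positions it reaches is at most one. Over the whole run, the expected sum is at most $\mathbb E[\mathcal T^r]$.

**Step 2: there are few alarms.** Condition on $X_{\le n}$, on $q$ starting a round at $n$, and on $m_n$. Given $X$, these events have probabilities that depend only on $X_{\le n}$, so the continuation still has the target law.

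Condition further on $t$ being active and on $\psi(X_{<t})$. Now $X_{<t}$ has the law of $X'_{<t}$ in (4), and $r_{m_n,t}$ is a fixed distribution if $t\le m_n+B$.

Let $J$ indicate that $t\le m_n+B$ and the rival reaches $t$. Let $(p'_t,J')$ be an independent copy of $(p_t,J)$. From $1\le JJ'+(1-J)+(1-J')$,

$$\mathbb E[D_{n,t}]=\mathbb E[\mathsf H^2(p_t,p'_t)]\le\mathbb E[JJ'\mathsf H^2(p_t,p'_t)]+2\,\mathbb E[(1-J)D_{n,t}].$$

If $t>m_n+B$, the first term on the right is zero. Otherwise, with $a=\sqrt{p_t}-\sqrt{r_{m_n,t}}$, it equals

$$\mathbb E[J]\,\mathbb E\big[J\|a\|_2^2\big]-\big\|\mathbb E[Ja]\big\|_2^2\le2\,\mathbb E\big[J\,\mathsf H^2(p_t,r_{m_n,t})\big].$$

Now sum over active positions. Each position belongs to one round of $q$, so by Step 1 the first terms contribute at most $2\,\mathbb E[\mathcal T^r]$. An alarm with $J=0$ has $e'\le t$, so it lies in a winning round. The second terms therefore also contribute at most $2\,\mathbb E[\mathcal T^r]$. Thus

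$$Z\le4\,\mathbb E[\mathcal T^r].\tag{12}$$

**Step 3: from alarms to rounds.** Define

$$\varphi(y)=\begin{cases}e^{2y}-1,&y\le0,\\[2pt] (1-e^{-4y})/2,&y\ge0.\end{cases}$$

This function is continuously differentiable, with $-1\le\varphi\le\frac12$, $0\le\varphi'\le2$, and $\varphi''\ge-8$ away from zero. For all $y$ and all $\zeta>0$,

$$\varphi(y+\log\zeta)-\varphi(y)\ge\varphi'(y)(\zeta-1)-10(\zeta-1)^2.\tag{13}$$

For $\zeta\ge\frac12$, this follows from Taylor's theorem together with $\log\zeta\ge(\zeta-1)-(\zeta-1)^2$ and $\log^2\zeta\le2(\zeta-1)^2$. For $\zeta<\frac12$, the left side is at least $-\frac32$ and the right side is at most $-\frac52$.

Condition on the history before one round of $q$, and drop the subscript $n$. Put

$$\Phi_t:=G_{t+1}\Big(1+\varphi\big(\tfrac12\log(\Lambda_t/G_{t+1})\big)\Big).$$

Then $\Phi_n=1$ and $\Phi_t\le\frac32G_{t+1}$. For $t>n$, replacing both occurrences of $G_{t+1}$ by $G_t$ does not change $\Phi_t$. Indeed, either $G_{t+1}=G_t$, or $\Lambda_t<G_t$ and both expressions equal $\Lambda_t$. Hence

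$$\Phi_t-\Phi_{t-1}=G_t\big(\varphi(y+\log\zeta)-\varphi(y)\big),\qquad y=\tfrac12\log\frac{\Lambda_{t-1}}{G_t},\quad\zeta=\sqrt{\frac{q_t(X_t)}{p_t(X_t)}}.$$

Given $X_{<t}$, we have $\mathbb E[1-\zeta]=\mathsf H^2(p_t,q_t)$ and $\mathbb E[(1-\zeta)^2]\le2\mathsf H^2(p_t,q_t)$. By (13),

$$\mathbb E[\Phi_t-\Phi_{t-1}\mid X_{<t}]\ge-22\,G_t\,\mathsf H^2(p_t,q_t).$$

Let $\tau$ be the first marked position, or $\min\{n+B,L+1\}$ if there is none. The event $\{\tau\ge t\}$ is determined by $X_{<t}$ and the earlier marks. Summing the increments up to $\tau$ gives

$$1\le\tfrac32\,\mathbb E[G_{\tau+1}]+22\,\mathbb E\sum_t w_t\,\mathsf H^2(p_t,q_t).\tag{14}$$

Since $U$ is independent of $X$ and the marks, $\mathbb E[G_{\tau+1}]$ is the probability that the round is not rejected at or before $\tau$. Such a round either contains an alarm or runs to $\min\{n+B+1,L+1\}$, in which case it wins.

Summing (14) over the rounds of $q$ and applying (11) and (12) gives

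$$\mathbb E[\mathcal T^q]\le\tfrac32\big(Z+\mathbb E[\mathcal T^r]\big)+22Z\le96\,\mathbb E[\mathcal T^r].\qquad∎$$
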